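# A short proof of corrected bounds on the maximum asymptotic bias of S-estimates for regression over $(c,\gamma)$-neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Kimura stated lower and upper bounds on the maximum asymptotic bias of an S-estimate over $(c,\gamma)$-neighborhoods. We derive their upper bound, their breakdown statement and a corrected lower bound from one elementary comparison lemma. We assume spherical regressors, symmetric strictly unimodal errors, and a bounded monotone loss $\rho$ continuous at the origin. A correction is unavoidable: for strictly increasing $\rho$, the printed lower bound is false whenever $c>1-\gamma$ and $0<\gamma<\min(b,1-b)$, where $b$ is the tuning constant. For jump functions in the normal model, we prove their exact bias formula when $c\le\min(1,2(1-b))$, and show that it can fail for $c<1$ when $b$ is near 1. The range proved covers the LMS-estimate over Rieder's and total variation neighborhoods.

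*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key words:* S-estimate, LMS-estimate, maximum asymptotic bias, special capacity, total variation.

## 1. Introduction.

A few outliers can ruin a least squares fit. The S-estimates of Rousseeuw and Yohai (1984) resist them by minimizing a robust scale of the residuals. The least median of squares (LMS-) estimate of Rousseeuw (1984) is the best known example.

The degree of resistance is measured by the maximum asymptotic bias over a neighborhood of the model. Martin, Yohai and Zamar (1989) computed it for S-estimates under $\varepsilon$-contamination. Berrendero and Zamar (2001) treated non-elliptical regressors and further estimates, and Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimates. Ando and Kimura (2002b), cited below as AK, considered $(c,\gamma)$-neighborhoods, in which model mass can be deleted selectively as well as added. Their main result, Theorem 3.1, consists of an upper bound, a lower bound and a breakdown statement. Ando and Kimura (2015) give bounds for a wider class of estimates.

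Our aim is a short, self-contained proof of that result. **It cannot be proved exactly as printed, because its lower bound is false.** That bound is a supremum over families of deleted measures which may vary with the parameters, whereas a distribution in the neighborhood deletes one fixed measure. We prove the upper bound and the breakdown statement in full, and the lower bound for fixed measures. We also show that the printed lower bound fails in all remaining cases, apart from the trivial case $\gamma=0$. These statements concern the report AK; we have not compared them with the versions in Ando and Kimura (2004, 2015).

The simplification comes from keeping the retained part of the model fixed and comparing its loss with the two levels $b$ and $b-\gamma$ (Lemma 3.2). Each of the three assertions then takes a few lines. The proof needs no argument by contradiction along subsequences, no limits of inverse functions for breakdown, and no approximation of jump functions by strictly increasing ones.

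Several ingredients are borrowed. Comparison with the fit $\theta=0$ and contamination by a remote point on a wrong hyperplane are due to Martin, Yohai and Zamar (1989). The decomposition of the neighborhood is from Ando and Kimura (2002a), and the two trimmed measures are from AK. The monotonicity of residual tails is a one-dimensional case of Anderson's (1955) inequality, and writing $\rho$ as a mixture of jumps is standard. Everything we use from these sources is proved below.

Section 2 fixes the setting. Section 3 states the bounds and the failure of the printed version. Section 4 deals with the normal model, and Section 5 contains the proofs.

## 2. Preliminaries.

After the usual reduction by equivariance, the true regression parameter is $0$. Under the nominal distribution $H_0$, the variables $y\sim F_0$ and $x\sim G_0$ are independent, with $x\in R^p$. We assume the following throughout.

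- **A1.** $\rho$ is even, nondecreasing on $[0,\infty)$ and continuous at $0$, with $\rho(0)=0$ and $\rho(\infty)=1$.
- **A2.** $F_0$ has an even continuous density $f_0$, strictly decreasing on $(0,\infty)$.
- **A3.** $G_0$ is spherical and $G_0(\theta'x=0)=0$ for $\theta\neq0$.

AK also require $\rho$ to be strictly increasing. Continuity at $0$ is tacit there, since otherwise their bounds need not be defined (see Remark 3.2).

For $0<b<1$ put
$$S(\theta,H)=\inf\Big\{s>0:\ E_H\,\rho\Big(\frac{y-\theta'x}{s}\Big)\le b\Big\}.$$
The S-estimate $T(H)$ is any limit of a sequence $\theta_n$ with $S(\theta_n,H)\to\inf_\theta S(\theta,H)$. For $0\le\gamma<1$ and $c\ge1-\gamma$, define
$$\mathcal P(c,\gamma)=\{H:\ H(A)\le cH_0(A)+\gamma\ \text{ for all Borel }A\},$$
$$B_T(c,\gamma)=\sup\{\|T(H)\|:\ H\in\mathcal P(c,\gamma)\}.$$
We write
$$\delta=c+\gamma-1,\qquad \gamma^*=\min(b,1-b).$$
The case $\delta=0$ is $\varepsilon$-contamination, $c=1$ is total variation, and $c<1$ gives the neighborhoods of Rieder (1977).

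Let $\mathcal C$ be the convex set of measures $\mu\le cH_0$ with total mass $1-\gamma$. In the notation of AK these are the measures $c(H_0-W)$.

**Proposition 2.1** (Ando and Kimura, 2002a) *$H\in\mathcal P(c,\gamma)$ if and only if $H=\mu+\gamma K$ for some $\mu\in\mathcal C$ and some probability measure $K$.*

For $\mu\in\mathcal C$ put
$$L_\mu(s,\theta)=\int\rho\Big(\frac{y-\theta'x}{s}\Big)\,d\mu .$$
Residuals have no atoms under $H_0$, and $\rho$ has at most countably many discontinuities. Hence $L_\mu$ is jointly continuous, by dominated convergence.

## 3. The lower and upper bounds on the maximum asymptotic bias.

Let $V>0$ be a random variable with $P(V\le v)=\rho(v+)$ for $v\ge 0$, and let $q(u,t)=H_0(|y-tx_1|\ge u)$. For $s>0$ and $t\ge0$ define
$$g_-(s,t)=E\,\big(c\,q(sV,t)-\delta\big)_+,\qquad g_+(s,t)=E\,\min\big(c\,q(sV,t),\,1-\gamma\big).$$

**Lemma 3.1** *The minimum and maximum of $L_\mu(s,\theta)$ over $\mu\in\mathcal C$ are $g_-(s,\|\theta\|)$ and $g_+(s,\|\theta\|)$. Both functions are continuous, nonincreasing in $s$ and nondecreasing in $t$, strictly so wherever their value lies in $(0,1-\gamma)$. They tend to $0$ as $s\to\infty$, and to $1-\gamma$ as $s\to0$ or $t\to\infty$.*

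Thus $g_-$ and $g_+$ are the functions $c\,g_{\hat\xi}$ and $c\,g_{\xi^*}$ of AK. For $\gamma<\gamma^*$, the lemma gives unique numbers $s^*>0$ and $\overline B\ge0$ with
$$g_+(s^*,0)=b-\gamma,\qquad g_-(s^*,\overline B)=b. \tag{3.1}$$
This $\overline B$ is exactly the upper bound of AK.

The next lemma carries the whole argument. Its two halves differ essentially only in the strictness of the inequalities.

**Lemma 3.2** *Let $\gamma<\gamma^*$.*

(i) *If $H\in\mathcal P(c,\gamma)$ and $\theta=T(H)$, there are $\mu\in\mathcal C$ and $s\in(0,s^*]$ such that*
$$L_\mu(s,\theta)\le b,\qquad L_\mu(s,\eta)\ge b-\gamma\quad\text{for all }\eta\in R^p. \tag{3.2}$$

(ii) *If $\mu\in\mathcal C$, $s>0$ and $\theta\in R^p$ satisfy (3.2) with all inequalities strict, then $B_T(c,\gamma)\ge\|\theta\|$.*

For the lower bound we use the following condition on a function $g$.

- **A4.** $g(s,t)$ is continuous, strictly decreasing in $s$ and strictly increasing in $t$.

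If $\gamma<\gamma^*$, $g_-\le g\le g_+$ and $g$ satisfies A4, there are unique $s(g)$ and $d(g)$ with
$$g(s(g),0)=b-\gamma,\qquad g(s(g),d(g))=b .$$
Let $\mathcal C_0$ consist of those $\mu\in\mathcal C$ for which $L_\mu(s,\theta)=g_\mu(s,\|\theta\|)$ with $g_\mu$ satisfying A4. It contains $(1-\gamma)H_0$. Put
$$\underline B=\sup_{\mu\in\mathcal C_0}d(g_\mu).$$

**Theorem 3.1** *Under A1, A2 and A3,*
$$\underline B\le B_T(c,\gamma)\le\overline B\quad\text{if }\gamma<\gamma^*,\qquad\qquad B_T(c,\gamma)=\infty\quad\text{if }\gamma\ge\gamma^*.$$

**Remark 3.1** If $\delta=0$, then $\mathcal C=\{(1-\gamma)H_0\}$ and the bounds coincide. This gives the formula of Martin, Yohai and Zamar (1989). For any $\delta$, the choice $\mu=(1-\gamma)H_0$ gives the explicit lower bound that AK obtain from their (4.16) for jump functions in the normal model.

**Remark 3.2** Suppose that a strictly increasing $\rho$ is allowed a jump at $0$, so that $V$ has an atom at $0$. The proof of Theorem 3.1 still applies, provided that $\rho(0+)<b$ and, for the two bounds, that their defining equations have solutions. If $\rho(0+)\ge b$, then $S(\cdot,H_0)\equiv\infty$ and the estimate is meaningless.

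We now describe the printed lower bound, which we denote by $\underline B_{AK}$. It is the supremum of $d(g)$ over all functions
$$g(s,\|\theta\|)=L_{\mu_{s,\theta}}(s,\theta)$$
satisfying A4. Here $\{\mu_{s,\theta}\}\subset\mathcal C$ is any *family* such that the law of $(y-\theta'x)/s$ under $\mu_{s,\theta}$ depends on $\theta$ only through $\|\theta\|$. The proof in AK builds a distribution from one member of the family and then uses $g$ to evaluate its loss at other parameter values. That step is justified for constant families, and these are covered by Theorem 3.1. The following two results show that it cannot be justified in general.

**Lemma 3.3** *If $\gamma<\gamma^*$ and $B_T(c,\gamma)=\overline B$, then (3.2) holds with $s=s^*$ for some $\mu\in\mathcal C$ and some $\theta$ with $\|\theta\|=\overline B$.*

**Theorem 3.2** *Assume A1, A2 and A3, with $\rho$ strictly increasing on $[0,\infty)$. If $\delta>0$ and $0<\gamma<\gamma^*$, then*
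$$B_T(c,\gamma)<\overline B\le\underline B_{AK}.$$

When $\delta=0$ every family is constant, and when $\gamma=0$ we have $\underline B_{AK}=0$. Hence Theorem 3.1 contains the printed theorem in every case in which the latter is true.

## 4. The normal distribution model.

Let $H_0=N(0,I_{p+1})$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Denote by $T_b$ the S-estimate based on $\rho(u)=1\{|u|\ge1\}$, so that $T_{1/2}$ is the LMS-estimate. This $\rho$ satisfies A1, with $V\equiv1$. For $\gamma<\gamma^*$, the equations (3.1) become
$$c\,q(s^*,0)=b-\gamma,\qquad c\,q(s^*,\overline B)=b+\delta. \tag{4.1}$$
Since $q(u,t)=2\{1-\Phi(u/\sqrt{1+t^2})\}$, we obtain
$$\overline B^{\,2}=\left[\frac{\Phi^{-1}\big(1-\frac{b-\gamma}{2c}\big)}{\Phi^{-1}\big(1-\frac{b+\gamma+c-1}{2c}\big)}\right]^2-1. \tag{4.2}$$

Theorem 4.1 of AK asserts that $B_{T_b}(c,\gamma)=\overline B$ whenever $c<1$ and $\gamma<\gamma^*$. Its proof uses a nonconstant family, so a new argument is needed. We construct a single suitable measure in the following range.

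**Theorem 4.1** *Let $H_0=N(0,I_{p+1})$, $\gamma<\gamma^*$ and $c\le\min(1,2(1-b))$. Then $B_{T_b}(c,\gamma)=\overline B$, with $\overline B$ given by (4.2).*

This covers every $b\le1/2$ and $c\le1$. In particular, it justifies the formula behind Tables 1 and 3 of AK, including total variation. Some restriction on $b$ is necessary.

**Proposition 4.1** *Let $H_0=N(0,I_{p+1})$, $b=1-4\varepsilon$, $\gamma=2\varepsilon$ and $c=1-\varepsilon$. Then $B_{T_b}(c,\gamma)<\overline B$ for all sufficiently small $\varepsilon>0$.*

We do not determine the exact range of parameters in which equality holds.

## 5. Proofs.

The first four proofs give Theorem 3.1. The others concern the counterexamples and the normal model.

**Proof of Proposition 2.1** Sufficiency is clear. For necessity, let $A$ be a positive set in the Hahn decomposition of $H-cH_0$. The measure equal to $cH_0$ on $A$ and to $H$ off $A$ lies below both $H$ and $cH_0$. Its mass is $1-\{H(A)-cH_0(A)\}\ge1-\gamma$. Scale it down to mass $1-\gamma$ to obtain $\mu$. □

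**Proof of Lemma 3.1** For $u>0$ put
$$D_u(a)=F_0(|y-a|\ge u)-F_0(|y|\ge u)=\int_0^{|a|}\{f_0(u-v)-f_0(u+v)\}\,dv. \tag{5.1}$$
By A2 the integrand is positive for $v>0$. Since $q(u,t)=q(u,0)+E\,D_u(tx_1)$ and $x_1\ne0$ almost surely, $q$ is strictly increasing in $t$. It is also continuous, and it is strictly decreasing in $u$ because $f_0>0$. It tends to $0$ as $u\to\infty$, and to $1$ as $u\to0$ or $t\to\infty$. The stated properties of $g_\pm$ follow from their definitions.

Write $r=y-\theta'x$. Fubini's theorem gives $L_\mu(s,\theta)=E\,\mu(|r|\ge sV)$. Since $cH_0-\mu$ is a measure of mass $\delta$, and $G_0$ is spherical,
$$\big(c\,q(u,\|\theta\|)-\delta\big)_+\le\mu(|r|\ge u)\le\min\big(c\,q(u,\|\theta\|),1-\gamma\big). \tag{5.2}$$
Let $\mu^-_\theta$ and $\mu^+_\theta$ be obtained from $cH_0$ by deleting mass $\delta$ where $|r|$ is largest and smallest, respectively. They attain the left and right sides of (5.2) for all $u$ simultaneously. □

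**Proof of Lemma 3.2** (i) Write $H=\mu+\gamma K$, so that
$$L_\mu(s',\eta)\le E_H\,\rho\Big(\frac{y-\eta'x}{s'}\Big)\le L_\mu(s',\eta)+\gamma\qquad(s'>0,\ \eta\in R^p).$$
Let $s=\inf_\eta S(\eta,H)$.

If $0<s'<s$, the middle term exceeds $b$, so $L_\mu(s',\eta)>b-\gamma$ for all $\eta$. As $L_\mu(s^*,0)\le b-\gamma$, this shows that $s\le s^*$.

If $s'>s$, every minimizing sequence satisfies $L_\mu(s',\theta_n)\le b$ for large $n$. (By Lemma 3.1 the sequence is then bounded, so $T(H)$ exists.) By continuity, $L_\mu(s',\theta)\le b$. Since $L_\mu(0+,\theta)=1-\gamma>b$, this shows that $s>0$.

Letting $s'\to s$ from both sides gives (3.2).

(ii) We may suppose $\theta\ne0$. Fix $0<t<\|\theta\|$, and let $H_n$ be $\mu$ plus mass $\gamma$ at the point $(y,x)=(n\|\theta\|^2,n\theta)$.

At $\theta$ this point has residual $0$. As $L_\mu(s',\theta)<b$ for some $s'<s$, we get $S(\theta,H_n)<s$.

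On the ball $\|\eta\|\le t$ the point has residual at least $n\|\theta\|(\|\theta\|-t)$, so its contribution to the loss tends to $\gamma$ uniformly. The minimum of $L_\mu(s,\cdot)$ on this ball exceeds $b-\gamma$. Hence, for large $n$, the total loss at scale $s$ exceeds $b$ throughout the ball, and $S(\eta,H_n)\ge s$ there.

Every minimizing sequence therefore eventually stays outside the ball, and $\|T(H_n)\|\ge t$. Let $t\uparrow\|\theta\|$. □

**Proof of Theorem 3.1** *Upper bound.* For $\theta=T(H)$, Lemma 3.2(i) gives
$$g_-(s^*,\|\theta\|)\le g_-(s,\|\theta\|)\le L_\mu(s,\theta)\le b. \tag{5.3}$$
Hence $\|\theta\|\le\overline B$.

*Lower bound.* Let $\mu\in\mathcal C_0$ and $\|\theta\|<d(g_\mu)$. For $s$ slightly below $s(g_\mu)$ we have $g_\mu(s,\|\theta\|)<b$, and $g_\mu(s,\|\eta\|)\ge g_\mu(s,0)>b-\gamma$ for all $\eta$. Apply Lemma 3.2(ii).

*Breakdown.* Fix any $\theta$ and put $h(s,t)=E\,q(sV,t)\in(0,1)$. For $\varepsilon=\gamma^*$ there is an $s$ with
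$$(1-\varepsilon)\,h(s,\|\theta\|)<b,\qquad (1-\varepsilon)\,h(s,0)>b-\varepsilon .$$
Indeed, take $s$ large if $b\le1/2$, and $s$ small if $b>1/2$. Both inequalities persist for some $\varepsilon<\gamma^*$. Lemma 3.2(ii), with $\mu=(1-\varepsilon)H_0$, gives $B_T(1-\varepsilon,\varepsilon)\ge\|\theta\|$. If $\gamma\ge\gamma^*$, then $\mathcal P(1-\varepsilon,\varepsilon)\subset\mathcal P(c,\gamma)$. Since $\theta$ was arbitrary, $B_T(c,\gamma)=\infty$. □

**Proof of Lemma 3.3** Choose $H_n$ such that $\theta_n=T(H_n)$ converges to some $\theta$ with $\|\theta\|=\overline B$. Take $\mu_n$ and $s_n\le s^*$ from Lemma 3.2(i). By (5.3) and the strict monotonicity of $g_-$ at $(s^*,\overline B)$, we have $s_n\to s^*$.

The densities $d\mu_n/dH_0$ take values in $[0,c]$. Along a subsequence they converge weakly in $L^2(H_0)$ to the density of some $\mu\in\mathcal C$. The integrands in (3.2) converge strongly in $L^2(H_0)$, by dominated convergence. Hence the inequalities pass to the limit. □

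**Proof of Theorem 3.2** Here $V$ gives positive probability to every open interval in $(0,\infty)$. Thus $0<g_-\le g_+<1-\gamma$, and both $g_\pm$ satisfy A4.

Suppose that $B_T(c,\gamma)=\overline B$, and take $\mu$ and $\theta$ from Lemma 3.3. By (3.1) and Lemma 3.1,
$$L_\mu(s^*,\theta)=g_-(s^*,\overline B),\qquad L_\mu(s^*,0)=g_+(s^*,0).$$
All terms of (5.2) are continuous in $u$. So for every $u>0$, the left inequality of (5.2) is an equality at $\theta$, and the right one is an equality at $0$. Take $u$ large. Since $\delta>0$, the first equality says that $\mu=0$ on $\{|y-\theta'x|\ge u\}$. The second says that $\mu=cH_0$ on $\{|y|\ge u\}$. The intersection of these sets has positive $H_0$-measure because $f_0>0$. This contradiction proves that $B_T(c,\gamma)<\overline B$.

Since $\gamma>0$, we have $\overline B>0$. Define
$$\ell(s,t)=b-\gamma+\gamma t/\overline B+s^*-s,\qquad g=\max\{g_-,\min(\ell,g_+)\}.$$
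Then $g$ satisfies A4, with $g(s^*,0)=b-\gamma$ and $g(s^*,\overline B)=b$. Thus $d(g)=\overline B$. Write $g=\alpha g_++(1-\alpha)g_-$ with $\alpha=\alpha(s,t)\in[0,1]$, and set
$$\mu_{s,\theta}=\alpha(s,\|\theta\|)\,\mu_\theta^++\{1-\alpha(s,\|\theta\|)\}\,\mu_\theta^- .$$
By A3, the law of $(y-\theta'x)/s$ under $\mu_{s,\theta}$ depends on $\theta$ only through $\|\theta\|$. This family produces $g$, so $\underline B_{AK}\ge\overline B$. □

**Proof of Theorem 4.1** By Remark 3.1 we may assume $\delta>0$. Put
$$s=s^*,\quad D=D_s,\quad \lambda=\delta/c,\quad \beta=H_0(|y|<s),\quad M=2\beta-1,\quad Z=D(\overline Bx_1).$$
By (4.1), $\beta=(1-b)/c+\lambda$ and $EZ=(\gamma+\delta)/c$. The hypotheses $c\le2(1-b)$ and $c\le1$ therefore give
$$M\ge2\lambda,\qquad EZ\ge2\lambda .$$

*Step 1: $E\min(Z,M)>\lambda$.* If $\beta\ge2/3$, then $M\ge\beta/2$. Since $0<Z<\beta$ almost surely, $\min(Z,M)>Z/2$, and the claim follows.

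If $\beta<2/3$, then $s<1$. For $a>0$ we have $D'(a)=2\phi(s)e^{-a^2/2}\sinh(sa)$. As $\coth z-1/z\le z/3$ for $z>0$, the logarithmic derivative of $D'(a)/a$ is at most $-a+s^2a/3<0$. Hence $D'(a)/a$ is decreasing, and so is $D(a)/a^2$. There are two cases.

- If $D(\overline B)\ge2\lambda$, then $\min(Z,2\lambda)\ge2\lambda\min(x_1^2,1)$.
- If $D(\overline B)<2\lambda$, then $(Z-2\lambda)_+\le2\lambda(x_1^2-1)_+$.

In both cases, using $EZ\ge2\lambda$ in the second,
$$E\min(Z,M)\ge E\min(Z,2\lambda)\ge2\lambda\{1-E(x_1^2-1)_+\}=2\lambda\{1-2\phi(1)\}>\lambda,$$
because $2\phi(1)=\sqrt{2/(\pi e)}<1/2$.

*Step 2: the deleted measure.* By Step 1, we have $N:=E\min(D(\theta'x),M)\ge\lambda$ whenever $\|\theta\|<\overline B$ is close enough to $\overline B$. Fix such a $\theta$. The intervals $(u-3s,u-s)$ and $(u-s,u+s)$ are disjoint, so their $F_0$-measures sum to at most 1. By the symmetry of $F_0$, this means that
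$$D(u)+D(2s-u)\ge M\quad\text{for all real }u. \tag{5.4}$$
In particular $D(2s)\ge M$, so $D(a_0)=M$ for some $a_0\in(0,2s]$.

For $x$ with $\theta'x>0$, put $a=\min(\theta'x,a_0)$. Let $w_x$ be the measure on $(-s,a-s)$ with density
$$D'(y+s)=\phi(y)-\phi(y+2s).$$
For $\theta'x<0$, let $w_x$ be the reflection of $w_{-x}$ about $0$. Then $w_x$ has mass $\min(D(\theta'x),M)$ and is carried by $\{y:|y|<s,\ |y-\theta'x|\ge s\}$. Moreover,
$$w_x(|y-u|\ge s)\le D(u)\quad\text{for all real }u. \tag{5.5}$$
It suffices to check this for $\theta'x>0$.

- For $u\ge0$, the left side equals $D(\min(u,a))$.
- For $-2s\le u<0$, it equals $(D(a)-D(2s-|u|))_+$, and (5.4) applies.
- For $u<-2s$, it is at most $M\le D(2s)\le D(u)$.

Let $W(dy,dx)=(\lambda/N)\,w_x(dy)\,G_0(dx)$. Then $W\le H_0$ has mass $\lambda$, so $\mu=c(H_0-W)$ belongs to $\mathcal C$. By (4.1) and (5.5),
$$L_\mu(s,\theta)=c\,q(s,\|\theta\|)-\delta<b,$$
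$$L_\mu(s,\eta)\ge c\{q(s,\|\eta\|)-E\,D(\eta'x)\}=c\,q(s,0)=b-\gamma\quad\text{for all }\eta .$$
The density of $\mu$ is everywhere positive. A slight decrease of $s$ therefore makes the second inequality strict for every $\eta$, and it preserves the first. Lemma 3.2(ii) gives $B_{T_b}(c,\gamma)\ge\|\theta\|$. Let $\|\theta\|\uparrow\overline B$. □

**Proof of Proposition 4.1** Here $\delta=\varepsilon$. With $s=s^*$, (4.1) gives $cH_0(|y|<s)=5\varepsilon$, so $s\to0$ as $\varepsilon\to0$.

Suppose that $B_{T_b}(c,\gamma)=\overline B$, and take $\mu$ from Lemma 3.3. At $\eta=0$, (3.2) forces $\mu=cH_0$ on $\{|y|\ge s\}$. At $\eta=(1/2,0,\dots,0)'$, it gives $\mu(|y-x_1/2|<s)\le1-b=4\varepsilon$. Hence
$$4\varepsilon\ \ge\ cH_0(|y-x_1/2|<s)-cH_0(|y|<s,\ |x_1|<4s)=\frac{5\varepsilon}{\sqrt{5/4}}+o(\varepsilon).$$
This is impossible for small $\varepsilon$, since $5/\sqrt{5/4}=2\sqrt5>4$. □
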